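# On the quantifier complexity determined by Herbrand content

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Herbrand sets of a valid $\Sigma_1$ sentence determine how many quantifier inferences are needed to prove it in LK with cuts. We work with tree-like proofs in first-order logic without equality, and count neither propositional inferences nor the size of formulæ. For prenex $\Pi_2/\Sigma_2$ cuts the answer is positive up to a polynomial: such proofs translate to and from acyclic call-by-value context-free tree grammars. For prenex $\Pi_n/\Sigma_n$ cuts with $n\ge3$ it is negative. Two sentences with the same Herbrand sets can differ by a tower of $n-2$ exponentials, even if the harder one is allowed arbitrary cuts, and this height is optimal. Finally, we fix the function symbols and the number of quantifiers, and also count the symbols in witness terms. For every $n\geq 2$, the worst-case cost of a sentence with a given Herbrand set is then polynomially equivalent to the pebbling number of its terms plus an iterated logarithm of their number of subterms.

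## 1 Introduction

By Herbrand's theorem, a sentence $\exists\vec x\,F$ with $F$ quantifier-free is valid just if $\bigvee_{\vec t\in H}F(\vec t)$ is a tautology for some finite set $H$, called a *Herbrand set*. The quantifier inferences of a cut-free proof can be chosen by looking at $H$ alone, since $F$ matters only for the propositional reasoning. Proof grammars are an attempt to retain this division of labour in the presence of cuts.

For $\Pi_1$-cuts the attempt succeeds in both directions. A proof yields a rigid tree grammar for a Herbrand set, and every such grammar is realised by suitable cut formulæ [9, 10, 8]. The second translation is the basis of algorithmic cut-introduction. Together the two turn questions about the number of quantifier inferences into questions about finite languages [7].

Above $\Pi_1$, the passage from proofs to grammars is well developed. Afshari, Hetzl and Leigh treat $\Pi_2$-cuts in [1, 2] and all prenex cuts in [3], and non-prenex cuts are treated in [4]. Less is known about the converse. Leitsch and Lettmann [11] give an algorithm for introducing one $\Pi_2$-cut, and show that some of their grammars are not realised by any cut formula. That leaves room for a converse with polynomial overhead, or for a better class of grammars.

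We show that such a converse exists for $\Pi_2$ and at no higher level. Write $q_n(A)$ for the least number of quantifier inferences in a proof of $A$ with prenex $\Pi_n/\Sigma_n$ cuts, and $q_\infty(A)$ for the same number when cuts and identity axioms are unrestricted. For $A=\exists x_1\dots\exists x_pF$, let $g(A)$ be the least size of an acyclic call-by-value context-free tree grammar $\mathcal G$ such that $L(\mathcal G)^p$ is a Herbrand set of $A$. Terminal symbols do not contribute to this size (Section 3.1). Logarithms are binary. Put $2_0(k)=k$ and $2_{e+1}(k)=2^{2_e(k)}$. Let $\lambda_e(N)$ be the least $k\ge1$ with $2_e(k)\ge N$, and $\log^*N$ the least $e\ge1$ with $2_e(0)\ge N$.

**Theorem 1.1.** *For every valid $\Sigma_1$ sentence $A$ with $p$ quantifiers,*
$$g(A)+p=O\big(q_2(A)^4\big)\qquad\text{and}\qquad q_2(A)=O\big((g(A)+p)^3\big).$$
*If $B$ has the same Herbrand sets as $A$ and $2\le n<\infty$, then $q_2(B)=O\big(2_{n-2}(q_n(A))^3\big)$.*

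The last bound comes from simply reducing all cuts to $\Pi_2$. The next theorem shows that none of the exponentials can be saved.

**Theorem 1.2.** *Over a fixed finite signature there are valid $\Sigma_1$ sentences $A_d$ and $B_d$ $(d\ge2)$, each with three quantifiers, such that*

1. *$A_d$ and $B_d$ have exactly the same Herbrand sets;*
2. *$q_n(A_d)=O(\lambda_{n-2}(d))$ for each fixed $n\ge3$, and $q_\infty(A_d)=O((\log^*d)^2)$;*
3. *$q_\infty(B_d)\ge d/2-\log d-4$.*

Hence for $n\ge3$ no class of grammars characterises $q_n$, up to a polynomial, as the least size of a grammar for a Herbrand set. For $q_\infty$ not even an elementary characterisation of this kind exists.

One can still ask how much compression a Herbrand set guarantees, whatever the sentence. Let $w_n(A)$ be defined like $q_n(A)$, except that an $\exists$-inference costs the number of symbols in its witness term. For a ground term $t$, let $\operatorname{sub}(t)$ be its number of distinct subterms and $\operatorname{reg}(t)$ the number of registers needed to build it, that is, the pebbling number of its graph of subterms. For a set of tuples, take the maxima over all components.

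**Theorem 1.3.** *Fix a finite set of function symbols, $p\ge1$ and $n\in\{2,3,\dots,\infty\}$. For a finite non-empty set $H$ of $p$-tuples of ground terms put*
$$\kappa_n(H)=\operatorname{reg}(H)+\begin{cases}\lambda_{n-1}(\operatorname{sub}(H)),&n<\infty,\\ \log^*\operatorname{sub}(H),&n=\infty.\end{cases}$$
*Every $\Sigma_1$ sentence $A$ with Herbrand set $H$ satisfies $w_n(A)=O(\kappa_n(H)^3)$, and some such sentence satisfies $\kappa_n(H)=O(w_n(A)^2)$.*

The proofs rest on two ideas. For the upper bounds, the cut formulæ do not imitate the given grammar. They speak about the distance from a tuple to a witness, which is definable without quantifiers and serves as a counter. For the lower bounds, a proof with $q$ quantifier inferences is sound for a semantics in which substitution works correctly only on atoms with at most $2q$ variables. This forces a pebbling of the Herbrand terms, however complex the cuts.

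Several tools are borrowed. Section 4.2 uses the shortening technique of Gentzen and Solovay, which also underlies Orevkov's speed-up [14]; see [16]. Section 3.2 reads cuts as interactions, in the manner of Coquand [6]. Lemma 5.4 adapts the tree-pebbling argument of Paterson and Hewitt [15], and Lemma 6.1 is modelled on Meyer auf der Heide's quadratic simulation of black-white pebbling [12].

## 2 The system LK

We use the one-sided calculus of [2], with sequents read as multisets. Formulæ are in negation normal form and $\overline A$ is the dual of $A$. The axioms are the sequents $A,\overline A$. Besides weakening, contraction and the rules for $\vee$ and $\wedge$, the rules are
$$\frac{\Gamma,C(x/\alpha)}{\Gamma,\forall x\,C}\;\forall\qquad\quad\frac{\Gamma,C(x/t)}{\Gamma,\exists x\,C}\;\exists\qquad\quad\frac{\Gamma,C\qquad\Delta,\overline C}{\Gamma,\Delta}\;\mathsf{cut}$$
We call $t$ the *witness term* of the $\exists$-inference. Free and bound variables are distinct symbols. Proofs are trees, and are *regular*: each eigenvariable belongs to one inference and occurs only above it.

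Terms are built from a set $\Sigma$ of function symbols containing a constant $c$. Further function symbols would not help, since terms headed by them can be replaced by $c$. In a proof of a sentence we likewise replace by $c$ all free variables other than eigenvariables.

A *$\Pi_n$-proof* has atomic axioms and prenex cut formulæ with at most $n$ quantifier blocks. A *$\Pi_\infty$-proof* is any proof, with arbitrary axioms and cuts. We write $q(\pi)$ for the number of quantifier inferences of $\pi$. Its *weight* $w(\pi)$ is the number of $\forall$-inferences plus the sum of the sizes of the witness terms of all $\exists$-inferences. Then $q_n(A)$ and $w_n(A)$ are the minima over $\Pi_n$-proofs of $A$. A quantifier-free tautology has a proof of weight $0$.

A $\Sigma_1$ sentence has the form $\exists x_1\dots\exists x_pF$ with $p\ge1$ and $F$ quantifier-free. A *valuation* assigns truth values to the ground atoms. A finite set $H$ of ground $p$-tuples is a Herbrand set just if every valuation satisfies $F(\vec t)$ for some $\vec t\in H$.

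With atomic axioms, a proof of $\Gamma,\forall\vec x\,C$ can be *inverted* to a proof of $\Gamma,C(\vec\alpha)$: delete the $\forall$-inferences on the block and rename their eigenvariables. We need the following form of the usual elimination of one quantifier block (compare [5]).

**Lemma 2.1.** *For $2\le n<\infty$ we have $q_n(A)\le2^{q_{n+1}(A)}$ and $w_n(A)\le4^{w_{n+1}(A)}$.*

*Proof.* Let $\mu(\pi)$ be the size of the largest witness term of $\pi$, or $1$ if there is none. By induction on a $\Pi_{n+1}$-proof $\pi$ we construct a $\Pi_n$-proof $\pi'$ of the same sequent with $q(\pi')+1\le2^{q(\pi)}$ and $\mu(\pi')\le2^{w(\pi)}$. This suffices, as $w(\pi')\le q(\pi')\mu(\pi')$.

Only a cut with $n+1$ blocks needs attention. Let $\pi_0'\vdash\Gamma,\forall\vec x\,C$ and $\pi_1'\vdash\Delta,\exists\vec x\,\overline C$ be the transformed premises, where $\vec x$ is the whole first block. Invert $\pi_0'$. In $\pi_1'$, replace by $\Gamma$ each ancestor of the cut formula that still begins with a quantifier from $\vec x$. Inferences on the outer quantifiers of the block disappear. An inference on its innermost quantifier, with auxiliary formula $\overline C(\vec t)$, becomes a cut against a copy of the inverted proof with $\vec t$ substituted for $\vec\alpha$. Therefore $q(\pi')+1\le(q(\pi'_0)+1)(q(\pi'_1)+1)$ and $\mu(\pi')\le\mu(\pi_0')\mu(\pi_1')$. ∎

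## 3 Proof grammars

### 3.1 Grammars and programs

A *grammar* has a finite ordered set of non-terminals with arities, a start symbol of arity $0$, and finitely many productions $X(x_1,\dots,x_a)\to s$. Here $s$ is a term built from $\Sigma$, the $x_i$ and non-terminals smaller than $X$. Derivations are *call-by-value*: a non-terminal is rewritten only when its arguments are free of non-terminals. The language $L(\mathcal G)$ is the finite set of $\Sigma$-terms derivable from the start symbol. Each occurrence of a non-terminal of arity $a$, on either side of a production, contributes $a+1$ to the *size*.

A simpler device will mediate between grammars and proofs. A *program* $\mathcal P$ with $r$ registers is a finite set of *moves*, each an $r$-tuple $\sigma(\vec x)$ of terms in $x_1,\dots,x_r$. The move takes a tuple $\vec s$ to $\sigma(\vec s)$. We write moves as assignments, omitting unchanged registers, and let $|\mathcal P|$ be the total number of symbols in the tuples $\sigma$.

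Let $A$ have $p\le r$ quantifiers. Consider the tuples reachable from $\vec c=(c,\dots,c)$ in at most $N$ moves. If their projections to the first $p$ registers form a Herbrand set of $A$, we say that $\mathcal P$ *solves $A$ in time $N$*.

**Lemma 3.1.**

1. *If a program with $r$ registers and $m\ge1$ moves solves $A$ in time $2^k$, $k\ge1$, then $g(A)=O(r^2m+r^3k)$.*
2. *Put $s=g(A)+p$. Some program with at most $s$ registers and $O(s^2)$ moves solves $A$ in time $2^{O(s^2)}$.*

*Proof.* (1) For $1\le i\le r$, $j<k$ and each move $\sigma$, take the productions
$$X_0^i(\vec x)\to x_i\mid\sigma(\vec x)_i,\qquad X^i_{j+1}(\vec x)\to X^i_j\big(X^1_j(\vec x),\dots,X^r_j(\vec x)\big),\qquad S\to X^i_k(\vec c).$$
By induction, $X^i_j(\vec s)$ derives the $i$-th component of every tuple reachable from $\vec s$ in at most $2^j$ moves. Finite supersets of Herbrand sets are Herbrand sets.

(2) Take a grammar of size $g=g(A)$. Give each production a register for each of its variables, and each right-hand occurrence of a non-terminal a register for its result. A production is evaluated by processing these occurrences from the inside out.

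For an occurrence of $X$ and a production $\rho$ for $X$ there are two moves. The first writes the arguments of the occurrence into the variable registers of $\rho$. The second, used after $\rho$ has been processed, writes the value of its right-hand side into the result register of the occurrence. Both assign $\Sigma$-terms in the current registers. By acyclicity, no production is entered while it is being evaluated. So every term of the language is obtained within $(3g)^g$ moves and one further move that writes it to an output register. Repeat this for each of $p$ output registers. ∎

### 3.2 The program of a $\Pi_2$-proof

**Lemma 3.2.** *Let $\pi$ be a $\Pi_2$-proof of a $\Sigma_1$ sentence $A$, and $q=q(\pi)$. Some program with at most $q$ registers and $q^2$ moves solves $A$ in time $2^q$. Each of its moves creates at most $w(\pi)$ new subterms.*

*Proof.* We first normalise $\pi$ without increasing $q$ or $w$. Push weakenings downwards, deleting inferences that become redundant, until only quantifier-free formulæ are introduced by weakening. Every quantifier is now introduced by at least one inference. By inversion we may then arrange that each maximal $\forall$-block is introduced immediately above the cut or $\exists$-inference that uses it.

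Apart from the conclusions of $\forall$-inferences, sequents now have three kinds of members: quantifier-free formulæ, $\Sigma_1$ formulæ $\exists\vec yB$, and $\Sigma_2$ formulæ $\exists\vec x\forall\vec yB$, all displayed blocks being non-empty. The *instances* of a member are the ancestors that result from removing its whole prefix. A quantifier-free member is its own instance.

The registers are $p$ output registers followed by the eigenvariables. There are at most $q$ of them, since $\pi$ has at least $p$ $\exists$-inferences. An inference on the innermost quantifier of an $\exists$-block determines, by following its principal formula downwards, a tuple $\vec t$ of witness terms for that block. For each such $\vec t$ and each block $\vec\alpha$ of eigenvariables of the same length, include the move $\vec\alpha:=\vec t$. If the $\exists$-block is that of $A$, also include the move writing $\vec t$ to the output registers. This gives at most $q^2$ moves, each creating at most $w(\pi)$ subterms.

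Fix a valuation. For each sub-proof $\psi\vdash\Gamma$ not ending in a $\forall$-inference, we define a procedure that can be started with any register contents. Its steps are moves and *queries*. A query names an instance $B(\vec t,\vec\beta)$ of a $\Sigma_2$ member of $\Gamma$. The environment then either halts the run or resets $\vec\beta$ so that this instance is false. We require:

- (a) the procedure takes fewer than $2^{q(\psi)}$ steps;
- (b) it depends only on variables occurring in $\psi$, and only eigenvariables of $\psi$ are changed;
- (c) unless halted, it ends by exhibiting a true instance of a quantifier-free or $\Sigma_1$ member of $\Gamma$.

By (b) and regularity, a run leaves the variables of $\Gamma$ unchanged. We proceed by induction on $\psi$. In the binary cases, $s_0$ and $s_1$ bound the numbers of steps for the two premises.

*Axioms and unary rules.* An axiom contains a true literal. Weakening, contraction, $\vee$, and an $\exists$-inference not directly below a $\forall$-block all inherit the procedure of their premise. For an $\exists$-inference directly below a $\forall$-block, first query the formula $B(\vec t,\vec\beta)$ above the block, and then run the procedure for the sub-proof above the block. The queried formula stays false, so the instance exhibited belongs to the context.

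*Conjunction and quantifier-free cut.* Run the first procedure. If it exhibits the auxiliary formula, run the second. If that too exhibits its auxiliary formula, both are true. This verifies the conjunction, and is impossible for a cut. There are at most $s_0+s_1$ steps.

*Cut with one block.* We have $\psi_0\vdash\Gamma_0,B(\vec\alpha)$ above the $\forall$-block, and $\psi_1\vdash\Gamma_1,\exists\vec x\,\overline B$. Run the procedure for $\psi_1$. If it exhibits an instance $\overline B(\vec t)$ of the cut formula, move $\vec\alpha:=\vec t$ and run the procedure for $\psi_0$, during which $B(\vec\alpha)$ is false. There are at most $s_0+s_1+1$ steps.

*Cut with two blocks.* We have $\psi_0\vdash\Gamma_0,\exists\vec y\,B(\vec\alpha,\vec y)$ above the $\forall$-block, and $\psi_1\vdash\Gamma_1,\exists\vec x\forall\vec y\,\overline B$. Run the procedure for $\psi_1$. Whenever it queries an instance $\overline B(\vec t,\vec\beta)$ of the cut formula, move $\vec\alpha:=\vec t$ and run the procedure for $\psi_0$. If this exhibits an instance from $\Gamma_0$, stop with that instance. Otherwise it exhibits some $B(\vec\alpha,\vec u)$, and we move $\vec\beta:=\vec u$. By (b), no other variable of $\psi_1$ has changed. Thus $B(\vec t,\vec\beta)$ is true, the query is answered, and the procedure for $\psi_1$ resumes. All other queries are passed to the environment. There are at most $s_1(s_0+2)$ steps.

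In the last two cases $q(\psi)\ge q(\psi_0)+q(\psi_1)+1$, so (a) holds throughout. The procedure for $\pi$ makes no queries. Started at $\vec c$, it finds a true instance of $A$ in fewer than $2^q$ moves, and one more move outputs the witnesses. ∎

**Corollary 3.3.** *For fixed $n$ with $2\le n<\infty$, every valid $\Sigma_1$ sentence $A$ has a Herbrand set $H$ with $\operatorname{sub}(H)\le2_{n-1}(O(w_n(A)))$.*

*Proof.* By Lemma 2.1 there is a $\Pi_2$-proof of weight $w\le2_{n-2}(O(w_n(A)))$. Lemma 3.2 gives $\operatorname{sub}(H)\le1+w2^w$. ∎

## 4 Cut introduction

### 4.1 Counters

An *$r$-ary counter with bound $N$* defines, in every structure, a number $\mathsf{top}\le N$ and a function $\nu$ from $r$-tuples to $\{0,\dots,\mathsf{top}\}$ with $\nu(\vec c)=0$. We require that each of the conditions $\mathsf{top}=j$ and $\nu(\vec x)=j$ be expressed by a quantifier-free formula, the same in all structures.

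We reason about a counter in a two-sorted *counter language*. The first sort stands for $r$-tuples and has a constant $\mathbf c$ for $\vec c$. The second stands for $\{0,\dots,\mathsf{top}\}$ and has the symbols $0,1,\mathsf{top},+,\exp,=,\le$. The symbol $\nu$ maps the first sort to the second. Here $\exp a=2^a$, and all values are cut off at $\mathsf{top}$. Addition remains associative, and
$$0+a=a,\qquad\exp0=1,\qquad\exp(a+1)=\exp a+\exp a.$$
If $r=1$ we also allow the original symbols on the first sort, and propositional letters abbreviating closed quantifier-free formulæ.

Formulæ without number variables have a *translation* into the original language. A quantifier becomes a block of $r$ quantifiers. An atom about numbers becomes the disjunction, over those values of $\mathsf{top}$ and of the occurrences of $\nu$ that satisfy it, of the formula specifying these values. The translation commutes with substitution, and we identify formulæ with their translations. A *counter fact* is a universal sentence of the counter language that holds, under this interpretation, in every structure. The equality axioms for numbers are counter facts.

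**Lemma 4.1.** *Let $\Gamma$ be a sequent of prenex sentences without number quantifiers that follows logically from a finite set $T$ of counter facts. Then $\Gamma$ has a proof with atomic axioms, quantifier-free cuts and weight at most $Cr$, where $C$ depends only on $\Gamma$ and $T$ as expressions of the counter language. If $\Gamma$ contains an additional number constant not occurring in $T$, the same $C$ works when that constant is replaced by any closed number term.*

*Proof.* Fix a two-sorted cut-free proof of $\Gamma,\overline T$ with atomic axioms, and replace its free number variables by $0$. Omit the quantifier inferences on ancestors of $\overline T$. Instead, cut each fully instantiated matrix against its dual. That dual is an instance of a counter fact, so its translation is a tautology. The axioms also translate to tautologies. Each remaining quantifier inference translates to $r$ inferences with terms of bounded size. ∎

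### 4.2 Induction along a counter

Put $E(a)=\exists y\,(\nu y=a)$. For a formula $K(a)$ whose only free variable is the number variable $a$, let $\mathrm{Ind}_K$ consist of
$$\mathrm{Succ}=\forall x\,E(\nu x+1),\qquad K(0),\qquad\mathrm{Step}_K=\forall x\,\big(K(\nu x)\to K(\nu x+1)\big).$$
If $K$ is $\Sigma_l$, we take $\mathrm{Step}_K$ in a $\Pi_{l+1}$ prenex form.

**Lemma 4.2.** *Fix such a $\Sigma_l$ formula $K$, with $l\ge1$ and no number quantifiers. For every $r$-ary counter with bound $N$ and all $e,k\ge1$, the sequent $\overline{\mathrm{Ind}_K},K(\mathsf{top})$ has*

1. *a $\Pi_{l+e}$-proof of weight $O_e(rk)$, if $N\le2_e(k)$;*
2. *a $\Pi_\infty$-proof of weight $O(re^2)$, if $N\le2_e(0)$.*

*Proof.* Define $J_0=K$ and
$$J_{i+1}(a)=\forall x\,\big(J_i(\nu x)\to E(\nu x+\exp a)\wedge J_i(\nu x+\exp a)\big).$$
For $i\ge1$, the formula $J_i$ has a $\Pi_{l+i}$ prenex form. The following are consequences of counter facts.

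- (i) $J_{i+1}(a)\to J_{i+1}(a+1)$.
- (ii) $\mathrm{Succ}\wedge\mathrm{Step}_{J_i}\to J_{i+1}(0)$.
- (iii) $J_i(0)\wedge J_{i+1}(a)\to J_i(\exp a)$.

For (i), assume $J_i(\nu x)$. The hypothesis provides $y$ with $\nu y=\nu x+\exp a$ and $J_i(\nu y)$, and we apply it again to $y$. Item (ii) uses $\exp0=1$. For (iii), instantiate $x$ by $\mathbf c$. As (i) implies $\mathrm{Step}_{J_{i+1}}$, every $J_i(0)$ follows from $\mathrm{Ind}_K$.

(1) Let $J$ be a $\Pi_{l+e}$ prenex form of $J_e$. By (i)–(iii), Lemma 4.1 applies to the three sequents
$$\overline{\mathrm{Ind}_K},\,J(0);\qquad\overline J(a),\,J(a+1);\qquad\overline{\mathrm{Ind}_K},\,\overline J(a),\,\exp^e a\ne\mathsf{top},\,K(\mathsf{top}).$$
Use the second with the numerals $0,\dots,k-1$ for $a$, and the third with the numeral $k$. The translation of $\exp^ek=\mathsf{top}$ is a tautology. Joining these proofs by cuts gives weight $O_e(rk)$.

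(2) Here we use the $J_i$ as they stand. For number terms $s$ and $s'$, the congruence sequent $s\ne s',\overline{J_i}(s),J_i(s')$ has a proof of weight $O(r(i+1))$. Indeed, at level $i+1$ the antecedent $J_i(\nu x)$ is the same on both sides and is handled by an axiom, so congruence at level $i$ is used only once.

The arguments for (i)–(iii) use boundedly many congruences and quantifier blocks. Their instances therefore have proofs of weight $O(r(i+1))$, as does the derivation of $J_i(0)$ from $\mathrm{Ind}_K$. Starting from $J_e(0)$, apply (iii) $e$ times to obtain $K(\exp^e0)$, and hence $K(\mathsf{top})$. ∎

### 4.3 From programs to proofs

**Lemma 4.3.** *Let a program $\mathcal P$ with $r$ registers and $m$ moves solve $A$ in time $N$, and let $e,k\geq1$.*

1. *If $N\le2_e(k)$, then $q_{e+1}(A)=O_e(r(m+k))$ and $w_{e+1}(A)=O_e(|\mathcal P|+rk)$.*
2. *If $N\le2_e(0)$, then $w_\infty(A)=O(|\mathcal P|+re^2)$.*

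*Proof.* Let $F$ be the matrix of $A$. In any structure, let $\operatorname{dist}(\vec x)$ be the least $j\le N$ such that some $j$ moves take $\vec x$ to a tuple whose first $p$ components satisfy $F$. If there is no such $j$, let it be $N+1$. Each condition $\operatorname{dist}(\vec x)=j$ is a Boolean combination of instances of $F$. Since $\mathcal P$ solves $A$, we have $\operatorname{dist}(\vec c)\le N$. So
$$\mathsf{top}=\operatorname{dist}(\vec c),\qquad\nu(\vec x)=\max\{0,\mathsf{top}-\operatorname{dist}(\vec x)\}$$
defines a counter with bound $N$.

If $1\le\operatorname{dist}(\vec x)\le N$, the first move on a shortest path lowers the distance by exactly one. Hence the cut-off equation $\nu(\vec y)=\nu(\vec x)+1$ is satisfied

- by $\vec y=\vec x$, if $\nu(\vec x)=\mathsf{top}$;
- by some $\vec y=\sigma(\vec x)$, if $0<\nu(\vec x)<\mathsf{top}$;
- by some $\vec y=\sigma(\vec c)$, if $0=\nu(\vec x)<\mathsf{top}$.

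The disjunction of these $2m+1$ instances is a tautology. Thus $\mathrm{Succ}$ has a proof with $O(r(m+1))$ quantifier inferences and weight $O(r+|\mathcal P|)$.

Take $K=E$. By Lemma 4.1, $E(0)$ and $\mathrm{Step}_E$ follow from $\mathrm{Succ}$ with weight $O(r)$, so Lemma 4.2 yields $E(\mathsf{top})$. Finally, $\nu(\vec y)=\mathsf{top}$ tautologically implies $F(y_1,\dots,y_p)\vee F(c,\dots,c)$. So $A$ follows with additional weight $O(r)$. ∎

*Proof of Theorem 1.1.* Let $q=q_2(A)$. Lemma 3.2 gives $p\le q$, and together with Lemma 3.1(1) it gives $g(A)=O(q^4)$. Lemmas 3.1(2) and 4.3, with $e=1$, give the converse bound. If $B$ has the same Herbrand sets as $A$, the program of Lemma 3.2 also solves $B$, so $q_2(B)=O(q^3)$ by Lemma 4.3. By Lemma 2.1, $q\le2_{n-2}(q_n(A))$. ∎

## 5 Beyond $\Pi_2$-cuts

### 5.1 A semantics with few variables

For a finite non-empty set $H$ of ground $p$-tuples and a predicate symbol $P$, put
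$$B_H=\exists\vec x\,\Big(P(\vec x)\vee\bigwedge_{\vec t\in H}\neg P(\vec t)\Big).$$
This is a one-sided form of the sequent that defines instantiation complexity in [11]. Its Herbrand sets are exactly the finite supersets of $H$: to see that $\vec t\in H$ is needed, make $P$ true at $\vec t$ only.

**Lemma 5.1.** *Let $\pi$ be a $\Pi_\infty$-proof of $B_H$, let $q=q(\pi)$ and let $\vec t\in H$. There is a sequence of atoms*
$$P(\vec t)=v_0,\ v_1,\ \dots,\ v_l=P(\vec x)$$
*such that*

1. *each $v_j$ has at most $2q$ distinct variables and has $P(\vec t)$ as a substitution instance;*
2. *of any two consecutive atoms, one results from the other by substituting, for a single variable, a variable or a witness term of $\pi$.*

*Proof.* Let $\mathcal C$ be the set of atoms reachable from $P(\vec t)$ by sequences with these two properties. We show that $P(\vec x)\in\mathcal C$.

The *shape* of a formula is obtained by erasing its terms and the names of its bound variables. Call a formula beginning with a quantifier *active* if it or its dual has the shape of the principal formula of a quantifier inference of $\pi$. For assignments $\eta$ of ground terms to variables, define truth as follows.

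- An atom $v$ is true under $\eta$ just if $v\in\mathcal C$ and $v\eta=P(\vec t)$.
- Negated atoms, $\wedge$ and $\vee$ are evaluated classically.
- In an active formula, the leading quantifier ranges over all ground terms.
- Inactive existential formulæ are false, and inactive universal formulæ are true.

Dual formulæ receive opposite values, and the value of a formula depends only on the values of its free variables. Let $\mathsf Qx\,C$ be the principal formula of a quantifier inference, with witness term or eigenvariable $u$. We claim that
$$\eta\models C(x/u)\quad\text{if and only if}\quad\eta[x\mapsto u\eta]\models C.\tag{$*$}$$

Substitution preserves shapes, and $u$ contains no bound variables. So it suffices to check $(*)$ for the atoms $v$ of $C$ that lie in no inactive subformula. The quantified subformulæ of $\mathsf Qx\,C$ containing such a $v$ are active and have shapes of different sizes, so there are at most $q$ of them. There are also at most $q$ eigenvariables. Thus both $v$ and $v(x/u)$ have at most $2q$ variables. Under the two assignments in $(*)$ they become the same ground atom. If that atom is not $P(\vec t)$, both are false. If it is, then either both or neither belong to $\mathcal C$. This proves $(*)$.

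By $(*)$ and the usual soundness argument, every sequent of $\pi$ has a true member under every assignment. So $B_H$ is true. Its conjunction is false because $P(\vec t)$ is true. Hence $P(\vec x)$ is true under some assignment, and belongs to $\mathcal C$. ∎

Fix one component $t$ of $\vec t$. For an atom $v$ of the sequence, let $U(v)$ be the set of positions of $t$ that lie at or below a variable of the corresponding argument of $v$. Then $U(v_0)$ is empty and $U(v_l)$ contains every position. If $v'=v(z/u)$, then $U(v')\subseteq U(v)$ and
$$U(v)\setminus U(v')=\{\,oo' : o\text{ a position of }z\text{ in that argument of }v,\ o'\text{ a non-variable position of }u\,\}.\tag{$**$}$$
All these positions $o$ carry the same subterm of $t$, which is an instance of $u$.

### 5.2 Two sentences with the same Herbrand sets

We use the constant $c$, unary symbols $\ell_0,\ell_1$ and binary symbols $f_0,f_1$. Define *addresses* $W_j$ and *trees* $T_j$ by $W_0=T_0=\{c\}$ and
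$$W_{j+1}=\{\ell_i(a):i<2,\ a\in W_j\},\qquad T_{j+1}=\{f_i(s,t):i<2,\ s,t\in T_j\}.$$
Put
$$H_d=\{(a,s,t):j<d,\ a\in W_j,\ s,t\in T_{d-1-j}\},\qquad B_d=B_{H_d}.$$
With unary predicates $C$ and $\mathit{Lf}$ and a binary predicate $Q$, let
$$\begin{aligned}
Q^*(z,x)&=Q(z,x)\vee(\mathit{Lf}(z)\wedge C(x)),\\
R(z,x,y)&=Q^*(\ell_0z,x)\wedge Q^*(\ell_1z,y)\to\neg C(z)\wedge\big(Q(z,f_0(x,y))\vee Q(z,f_1(x,y))\big),\\
Z_d&=C(c)\wedge\neg\mathit{Lf}(c)\wedge\textstyle\bigwedge_{a\in W_d}\mathit{Lf}(a),\\
A_d&=\exists z\exists x\exists y\,\neg\big(Z_d\wedge R(z,x,y)\big).
\end{aligned}$$
A proof of $A_d$ need only show that suitable trees exist. A proof of $B_d$ must reach trees that are given in advance.

**Lemma 5.2.** *The Herbrand sets of $A_d$ are exactly the finite supersets of $H_d$.*

*Proof.* Suppose a valuation satisfies $Z_d$, and satisfies $R$ at every triple in $H_d$. By downward induction on $j\le d$, each $a\in W_j$ has some $t\in T_{d-j}$ with $Q^*(a,t)$. The last step also gives $\neg C(c)$, a contradiction. So $H_d$ is a Herbrand set.

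Conversely, let $(a,s,t)\in H_d$. Choose $\tau_b\in T_{d-j}$ for all $b\in W_j$, $j\le d$, so that $\tau_{\ell_0a}=s$, $\tau_{\ell_1a}=t$, and for $j<d$ the immediate subterms of $\tau_b$ are $\tau_{\ell_0b}$ and $\tau_{\ell_1b}$. Let $C$ hold only at $c$, and $\mathit{Lf}$ exactly on $W_d$. Let $Q$ hold exactly at the pairs $(b,\tau_b)$ such that $b$ is not a subterm of $a$. Then $Z_d$ is true and $Q^*$ coincides with $Q$.

Suppose the premise of $R(b,x,y)$ holds. Then $x=\tau_{\ell_0b}$, $y=\tau_{\ell_1b}$, and $b$ is not a proper subterm of $a$. If also $b\ne a$, then $b\ne c$ and $Q(b,\tau_b)$, so the conclusion holds. Thus $R$ can fail only at $(a,s,t)$, and every Herbrand set contains this triple. ∎

**Lemma 5.3.** *We have $w_n(A_d)=O(\lambda_{n-2}(d))$ for each fixed $n\ge3$, and $w_\infty(A_d)=O((\log^*d)^2)$.*

*Proof.* Put $G_0(x)=\mathit{Lf}(x)$ and $G_{j+1}(x)=\mathit{Lf}(x)\vee(G_j(\ell_0x)\wedge G_j(\ell_1x))$. Let $\operatorname{ht}(x)$ be the least $j\le d$ with $G_j(x)$, or $d+1$ if there is none. If $1\le\operatorname{ht}(x)\le d$, then
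$$\max\{\operatorname{ht}(\ell_0x),\operatorname{ht}(\ell_1x)\}=\operatorname{ht}(x)-1.$$
Moreover, $Z_d$ implies $1\le\operatorname{ht}(c)\le d$. Let $\mathsf{top}$ be $\operatorname{ht}(c)$ if $Z_d$ holds and $0$ otherwise, and let $\nu x=\max\{0,\mathsf{top}-\operatorname{ht}(x)\}$. This is a unary counter with bound $d$. For $i<2$, the following are counter facts:

- $\nu x+1$ equals one of $\nu x$, $\nu(\ell_0x)$, $\nu(\ell_1x)$, $\nu(\ell_0c)$, $\nu(\ell_1c)$;
- if $\nu x=0$, then $\nu x+1\le\nu(\ell_ic)$;
- if $\nu x\ne0$ and $\neg\mathit{Lf}(x)$, then $\nu x+1\le\nu(\ell_ix)$;
- $0\le\nu x$;
- if $Z_d$ and $\mathsf{top}\le\nu x$, then $\mathit{Lf}(x)$;
- if $Z_d$, then $C(c)$.

The first yields $\mathrm{Succ}$. Call $y$ *bad* if $\forall z\,\neg Q^*(y,z)$, and take the $\Sigma_2$ formula
$$K(a)=\exists y\forall z\,\big(a\le\nu y\wedge\neg Q^*(y,z)\big).$$

Assume $\overline{A_d}$, so that $Z_d$ and all instances of $R$ hold. Since $C(c)$, one of $\ell_0c,\ell_1c$ is bad. If $y$ is bad, then $\neg\mathit{Lf}(y)$ and one of $\ell_0y,\ell_1y$ is bad. With the listed facts and the monotonicity of addition, this gives $K(0)$, $\mathrm{Step}_K$ and $\overline K(\mathsf{top})$.

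When $Z_d$ is treated as a propositional letter, none of these arguments depends on $d$. By Lemma 4.1 they have proofs of weight $O(1)$. Cut these against the proofs from Lemma 4.2, with $l=2$ and with $e=n-2$ or $e=\log^*d$ respectively. ∎

**Lemma 5.4.** $q_\infty(B_d)\ge d/2-\log d-4$.

*Proof.* Let $\pi$ be a proof of $B_d$, $q=q(\pi)$ and $h=\lceil\log4d\rceil$. We may assume that $q\le d$ and $d-1>2h$, as otherwise there is nothing to prove. The *height* of a position in a tree is the height of the subterm at that position. There is a tree $t\in T_{d-1}$ such that

- (i) distinct positions of height $h$ carry distinct subterms;
- (ii) no witness term of $\pi$ with at least $2^h-1$ binary symbols has a subterm of $t$ as an instance.

To see this, choose the labels $f_0,f_1$ independently at random. A given pair of positions violates (i) with probability at most $2^{1-4d}$. The same bound holds for a given witness term and position in (ii). Finally, $(2^{2d}+d2^d)2^{1-4d}<1$. By (i), each subterm of height at least $h$ occurs only once in $t$.

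Apply Lemma 5.1 to $(c,t,t)$ and consider the second component. Let $j$ be least such that $U(v_{j+1})$ contains all positions of height $h$, and let $o_0$ be one that is missing from $U(v_j)$. Then $v_j=v_{j+1}(z/u)$, where $u$ is a witness term and $z$ occurs at or above $o_0$. By (i), this is the only occurrence of $z$ in the second argument. By $(**)$ and (ii), fewer than $2^h$ positions of height $h$ are missing from $U(v_j)$.

For $2h\le i\le d-2$, let $o_i$ be the sibling of the ancestor of $o_0$ of height $i$. At least $2^h$ positions of height $h$ lie below $o_i$, so one of them is in $U(v_j)$. The variable of $v_j$ covering it lies at or below $o_i$, because every proper ancestor of $o_i$ is an ancestor of $o_0$.

We have found $d-1-2h$ different positions of height at least $h$ at which $v_j$ has a variable. They carry distinct subterms, so the variables are distinct. Hence $2q\ge d-1-2h\ge d-2\log d-7$. ∎

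Theorem 1.2 follows from Lemmas 5.2–5.4.

The example also shows that call-by-value is essential in Theorem 1.1. With unrestricted derivations, the productions
$$S\to X_k(c),\qquad X_{j+1}(x)\to X_j(X_j(x)),\qquad X_0(x)\to x\mid\ell_i(x)\mid f_i(x,x)$$
generate all terms of height at most $2^k$. This grammar has size $O(k)$, whereas $B_{2^k}$ needs $\Omega(2^k)$ quantifier inferences with any cuts.

## 6 The worst case for a given Herbrand set

### 6.1 Registers

Let $Y$ be a set of ground terms. A ground term $t$ is *computable from $Y$ with $k$ registers* if there is a sequence $\emptyset=X_0,X_1,\dots,X_l$ of sets of at most $k$ terms such that $t\in X_l$, and each $X_{j+1}$ is contained in $X_j\cup\{f(\vec s)\}$ for some $f\in\Sigma$ and some $\vec s$ from $X_j\cup Y$. The least such $k$ for $Y=\emptyset$ is $\operatorname{reg}(t)$. Only subterms of $t$ are ever needed.

The sequence of Lemma 5.1 is not such a computation, because it may take terms apart as well as build them. We now remove the backward steps.

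Fix $t$, and call a set of its positions *closed* if it contains the children of each of its members. Write $\partial U$ for the set of topmost members of $U$. For closed $U$ and $V$ put
$$\operatorname{fr}(U\mid V)=\{t|_o:o\in\partial U\setminus V\},\qquad\operatorname{fr}(U)=\operatorname{fr}(U\mid\emptyset).$$
A *walk* is a sequence $U_0,\dots,U_l$ of closed sets in which every member of $U_{j+1}$ has all its children in $U_j$. In particular, a walk may pass to any closed subset.

**Lemma 6.1.** *Let $U_0,\dots,U_l$ be a walk and let $V\supseteq U_0$ be closed. Suppose $|\operatorname{fr}(U_j\mid V)|\le k$ for all $j<l$. Then for every $o\in U_l\setminus V$, the term $t|_o$ is computable from $\operatorname{fr}(V)$ with $k^2+k+1$ registers.*

*Proof.* We use induction on $k$. By truncating the walk, assume that $U_l$ is its first set containing $o$.

If $k=0$, then $U_{l-1}\subseteq V$. The children of $o$ lie in $V$ and $o$ does not, so they lie in $\partial V$. One register suffices.

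Let $k>0$. Define checkpoints $0=j_0<j_1<\dots<j_s<l$ as follows. Given $j_i$, put
$$V_i=V\cup U_{j_i},\qquad Y_i=\operatorname{fr}(U_{j_i}\mid V).$$
Let $j_{i+1}$ be the least $j$ with $j_i<j<l$ and $|\operatorname{fr}(U_j\mid V_i)|=k$, if there is one. We have $Y_0=\emptyset$ and $\operatorname{fr}(V_i)\subseteq\operatorname{fr}(V)\cup Y_i$. Since $\operatorname{fr}(U_j\mid V_i)\subseteq\operatorname{fr}(U_j\mid V)$ and the latter set has at most $k$ members,
$$\operatorname{fr}(U_{j_{i+1}}\mid V_i)=Y_{i+1}.$$

The induction hypothesis applies to the walk from $U_{j_i}$ to $U_{j_{i+1}}$, with $V_i$ in place of $V$. So each member of $Y_{i+1}$ is computable from $\operatorname{fr}(V)\cup Y_i$ with $k^2-k+1$ registers. With $2k$ further registers we can hold $Y_i$, accumulate $Y_{i+1}$, and then discard $Y_i$. In this way we reach $Y_s$. As $o\notin V_s$, one more application of the induction hypothesis, to the walk from $U_{j_s}$ to $U_l$, computes $t|_o$. ∎

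**Lemma 6.2.** $\operatorname{reg}(H)=O(w_\infty(B_H)^2)$.

*Proof.* Take a proof of weight $w$, a component $t$ of a tuple in $H$, and the sequence of Lemma 5.1. Each $U(v_j)$ is closed and $|\operatorname{fr}(U(v_j))|\le2w$. Where the set grows, insert intermediate sets by adding the positions $oo'$ of $(**)$ in order of decreasing length of $o'$. These positions carry at most $w$ distinct subterms, since all the positions $o$ carry the same one. We obtain a walk from $\emptyset$ to the set of all positions in which $\operatorname{fr}$ never has more than $3w$ members. Apply Lemma 6.1 with $V=\emptyset$. ∎

### 6.2 Subterms

From now on $\Sigma$ is finite, and constants may depend on $\Sigma$ and $p$. We use the following bound of Moser and Zach [13, Corollary 17 of the arXiv version]. Consider the Hilbert-style predicate calculus without equality in which all tautologies are axioms. If an existential sentence has a proof in this calculus with fewer than $k$ distinct quantifier axioms, then it has a Herbrand disjunction with at most $2_{2k}(3k)$ disjuncts.

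An LK-proof translates into that calculus with one quantifier axiom for each $\exists$-inference, by reading each universal formula as the negation of its dual.

**Lemma 6.3.** $\log^*\operatorname{sub}(H)=O(w_\infty(B_H))$.

*Proof.* Let $D$ be a new unary predicate. Let $\mathit{Cl}(\vec z)$ be the conjunction of the formulæ $D(z_1)\wedge\dots\wedge D(z_a)\to D(f(z_1,\dots,z_a))$ for $f\in\Sigma$. Relativise to $D$ a proof of $B_H$ of weight $w$. For each witness term $u$ we must derive $D(u)$, which takes at most one instance of $\mathit{Cl}$ for each symbol of $u$. Therefore
$$\exists\vec z\,\exists\vec x\,\Big(\neg\mathit{Cl}(\vec z)\vee\Big(\bigwedge_iD(x_i)\wedge\Big(P(\vec x)\vee\bigwedge_{\vec t\in H}\neg P(\vec t)\Big)\Big)\Big)$$
has a proof with $O(w)$ quantifier inferences. So it has a ground Herbrand disjunction with $M$ disjuncts, where $\log^*M=O(w)$.

Let $f(\vec s)$ be a non-constant subterm of a component of some $\vec t\in H$. Some disjunct must instantiate $\vec z$ by a tuple beginning with $\vec s$. Otherwise, make $D$ false exactly on the terms containing $f(\vec s)$, and make $P$ true only at $\vec t$; this falsifies every disjunct. Hence $\operatorname{sub}(H)\le|\Sigma|(M+1)$. ∎

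*Proof of Theorem 1.3.* For the lower bound take $A=B_H$. Lemma 6.2 bounds $\operatorname{reg}(H)$. For $n=\infty$, Lemma 6.3 bounds the other summand. For finite $n$, Corollary 3.3 does so, because every Herbrand set of $B_H$ contains $H$.

For the upper bound put $\kappa=\kappa_n(H)$ and $r=\operatorname{reg}(H)+a+p+1$, where $a$ is the largest arity in $\Sigma$. Let $\mathcal P$ have $r$ registers and the following moves:

- $x_1:=f(x_2,x_3,\dots)$ for each $f\in\Sigma$;
- $x_1:=x_2$;
- the exchange of $x_1$ and $x_2$, and the cyclic shift of all registers.

Then $|\mathcal P|=O(r)$. Any permutation of the registers takes $O(r^2)$ moves, and hence so does one step of a computation in the sense of Section 6.1. A shortest computation of a component repeats no set, so it has at most $(\operatorname{sub}(H)+1)^{\operatorname{reg}(H)}$ steps. Computing the $p$ components in turn, $\mathcal P$ reaches every tuple of $H$ in time
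$$N=O\big(r^2(\operatorname{sub}(H)+1)^{\operatorname{reg}(H)}\big).$$
So it solves, in time $N$, every sentence with Herbrand set $H$. For finite $n$ we have $N\le2_{n-1}(O(\kappa^2))$, and for $n=\infty$ we have $\log^*N=O(\kappa)$. In both cases Lemma 4.3 gives weight $O(\kappa^3)$. ∎

## 7 Conclusion

The two-way correspondence between proofs and grammars extends from $\Pi_1$-cuts to $\Pi_2$-cuts with polynomial overhead, and fails at every higher level. The lemmas indicate why the boundary lies there. A $\Pi_2$-proof finds its witnesses with one register for each eigenvariable, and a computation of this kind can be reused for any sentence with the same Herbrand sets. A $\Pi_3$-proof can establish the existence of terms that need exponentially many registers. Other sentences with the same Herbrand sets may then require every proof to pay for those registers.

Our results concern quantifier inferences and their terms only. The cut formulæ of Section 4 have very large matrices, and the sentences $A_d$ and $B_d$ are themselves large. We do not know a counterpart of Theorem 1.3 for $q_n$, where witness terms of any size come at unit cost. Such a result would require a version of Lemma 6.1 in which computations use a prescribed set of terms in place of the function symbols.
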